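\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}
\newcommand{\Collect}{\textnormal{\textsc{Collect}}}

\title{Quantum Perceptron with Faulty Queries: Noise--Margin Tradeoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum perceptrons owe their speed to Grover's search, which is fragile under noise. Roget, Di Molfetta and Kadri~\cite{RDK} stated that $N$ examples with margin $\gamma$ can be separated with probability $1-\epsilon$ using $O(\frac{\sqrt N}{\gamma}\ln\frac1\epsilon\ln\frac1{\gamma\epsilon})$ ideal queries, and left noise-robust models for future work. We give an algorithm that finds a perfect separator with
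\[
O\left(\Big(\frac{\sqrt N}{\gamma}+\frac{pN}{\gamma^{2/3}}\Big)\ln\frac1\epsilon\right)
\]
queries when each query is replaced, with probability $p$ and without warning, by an arbitrary operation. Noise therefore costs only a constant factor up to the rate $\gamma^{-1/3}N^{-1/2}$, which exceeds what a single Grover search tolerates. For constant $\epsilon$ and $p\le\gamma^3$, we prove that the bound, capped at $N$, is optimal up to a constant, even if the faults merely dephase the index register. The factor $\gamma^{-2/3}$ is the price of returning one hyperplane: for a majority vote of hyperplanes it drops to $\ln(2/\gamma)$.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Queries used to classify the whole sample correctly with constant probability. Starred entries are not in the cited papers; they result from replacing each search by Lemma~\ref{lem:search}. The bound stated for the hybrid algorithm is discussed in Section~\ref{sec:vs}.}
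\medskip
\begin{tabular}{lll}
\toprule
Algorithm & Ideal queries & Fault rate $p$\\
\midrule
Online quantum perceptron~\cite{WKS} & $\tilde O(\sqrt N/\gamma^2)$ & $\tilde O((\sqrt N+pN)/\gamma^2)^*$\\
Hybrid quantum perceptron, as stated~\cite{RDK} & $\tilde O(\sqrt N/\gamma)$ & $\tilde O((\sqrt N+pN)/\gamma)^*$\\
Cutting planes in dimension $D$~\cite{AG,SRDK} & $\tilde O(D\sqrt N)$ & $\tilde O(D(\sqrt N+pN))^*$\\
\midrule
Audited quantum perceptron (Theorem~\ref{th:main}) & $O(\sqrt N/\gamma)$ & $O(\sqrt N/\gamma+pN/\gamma^{2/3})$\\
Any hyperplane, $p\le\gamma^3$, $N\ge\gamma^{-2}$ (Theorem~\ref{th:lower}) & $\Omega(\sqrt N/\gamma)$ & $\Omega(\sqrt N/\gamma+pN/\gamma^{2/3})$\\
Vote of hyperplanes (Theorem~\ref{th:vote}) & $O(\sqrt N/\gamma)$ & $O(\sqrt N/\gamma+pN\ln(2/\gamma))$\\
\bottomrule
\end{tabular}
\label{tab}
\end{table}

A quantum learner can fit a training set without reading most of it. The perceptron is the basic case: Grover's search locates a misclassified point among $N$ with $O(\sqrt N)$ queries, and Wiebe, Kapoor and Svore~\cite{WKS} built the first learning algorithms of this kind. Roget, Di Molfetta and Kadri~\cite{RDK} sought a quadratic gain in the sample size and in the margin at once. Their main theorem states a complexity of $\tilde O(\sqrt N/\gamma)$.

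These guarantees assume a perfect device. The simulations in~\cite{RDK} show the success probability of the underlying search collapsing under bit-flip and depolarizing noise, and that paper ends by asking for robust models. Some loss is unavoidable, because at fault rate $p$ one search already needs $\Omega(\sqrt N+pN)$ queries~\cite{VRRW,Ros}. Training, however, involves many searches. Must each of them pay the penalty $pN$, or can they share it?

We show that they can share it, but only in part. Our contributions are the following:
i) we introduce the \textsc{Audited quantum perceptron}, which tolerates arbitrary faults at any rate $p$ and pays the penalty only $O(\gamma^{-2/3})$ times;
ii) we deduce that the complexity stated in~\cite{RDK} can be attained, with one logarithm fewer, at all rates up to $\gamma^{-1/3}N^{-1/2}$;
iii) we prove a matching lower bound against all quantum algorithms when $p\le\gamma^3$;
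iv) we show that a vote of hyperplanes pays the penalty only $O(\ln(2/\gamma))$ times, so that noise separates the two kinds of output polynomially.
Table~\ref{tab} compares these results with earlier ones.

\section{Preliminaries}

We first fix the learning problem, and then the model of faulty queries.

\subsection{Classical perceptron and margin}

The sample consists of pairs $(x_i,y_i)\in\R^D\times\{-1,1\}$, $i\in[N]$, with rational coordinates and $\|x_i\|\le1$. Put $z_i=y_ix_i$. A vector $w$ is a \emph{perfect separator} if $\langle w,z_i\rangle>0$ for all $i$, and its margin is $\min_i\langle w,z_i\rangle/\|w\|$. As in~\cite{RDK}, the learner is given a number $\gamma\in(0,1]$ such that some separator has margin at least $\gamma$. The \emph{loss} of $w$ on example $i$ is $\ell_i(w)=\max\{0,1-\langle w,z_i\rangle\}$.

For $V\subseteq[N]$, let $w(V)$ be the shortest vector with zero loss on $V$, so that $\|w(V)\|\le1/\gamma$. It is the projection of $0$ on a convex set that contains $w(V')$ for every $V'\supseteq V$. Hence $\langle w(V),w(V')-w(V)\rangle\ge0$, that is,
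\begin{equation}\label{eq:proj}
\|w(V')-w(V)\|^2\le\|w(V')\|^2-\|w(V)\|^2 .
\end{equation}
As $V$ grows, $w(V)$ can thus make at most $1/(\gamma s)^2$ successive moves of length $s$. This is the analogue of Novikoff's mistake bound for the online maximum margin algorithm~\cite{LL}.

\subsection{Grover's search with faulty queries}

A quantum query is the map $|i\rangle|b\rangle\mapsto|i\rangle|b\oplus(x_i,y_i)\rangle$. A classical look-up of one example also counts as a query. Complexity always means the worst-case number of queries.

\begin{definition}[Fault rate]
At \emph{fault rate} $p$, each quantum query is independently faulty with probability $p$. A faulty query applies an arbitrary channel to all qubits, and the algorithm is not told. Classical look-ups, memory and computation are reliable. The faults are \emph{dephasing} if a faulty query is executed correctly but the environment measures its index register.
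\end{definition}

Gate errors between two queries can be charged to one of them. The model therefore includes the bit-flip and depolarizing noise of~\cite{RDK}. Our algorithms need only an upper bound on the rate.

Call $E\subseteq[N]$ \emph{testable} if the algorithm knows how to decide $i\in E$ from $i$ and $z_i$. The usual protection against noise is to search short lists and check the answers classically~\cite{VRRW,Ros}. We use it in the following two forms, proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:search}
For testable $E$ and $\rho\ge1/2$, a procedure $\Search(E,\rho)$ makes $O(\sqrt{N/\rho}+pN/\rho)$ queries and returns either an element of $E$ or nothing, with $|E|\cdot\P(\text{nothing})\le\rho$.
\end{lemma}

\begin{lemma}\label{lem:collect}
For testable $E$, a power of two $\kappa\ge1$ and $0<\delta\le1/2$, a procedure $\Collect(E,\kappa,\delta)$ makes $O\big((\sqrt{N\kappa}+pN\ln(2\kappa))\ln(1/\delta)\big)$ queries and returns a subset of $E$. With probability at least $1-\delta$, this subset equals $E$ or has at least $\kappa$ elements.
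\end{lemma}

\section{Existing quantum perceptron algorithms}

All the algorithms in this section were analyzed for ideal queries.

\subsection{Online quantum perceptron}

The first algorithm of~\cite{WKS} runs a search before each perceptron update and has complexity $O(\frac{\sqrt N}{\gamma^2}\ln\frac1{\epsilon\gamma^2})$. Cutting-plane updates give $\tilde O(D\sqrt N)$ instead~\cite{AG,SRDK}. Under noise, each of their searches pays the full penalty $pN$.

\subsection{Version space and hybrid quantum perceptrons}\label{sec:vs}

The second algorithm of~\cite{WKS} and the hybrid algorithm of~\cite{RDK} test Gaussian random hyperplanes. Theorem~4 of~\cite{RDK} states the complexity
\begin{equation}\label{eq:rdk}
O\left(\frac{\sqrt N}{\gamma}\ln\frac1\epsilon\,\ln\frac1{\gamma\epsilon}\right).
\end{equation}
Both analyses assume that such a hyperplane separates the sample with probability $\Theta(\gamma)$. Sun, Roget, Di Molfetta and Kadri~\cite{SRDK} have shown that this fails in high dimension. For instance, $N$ orthonormal vectors $z_i$ have margin $N^{-1/2}$, while the probability is $2^{-N}$. We therefore treat~\eqref{eq:rdk} as a benchmark and use no part of its proof.

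\subsection{Other approaches}

Li, Chakrabarti and Wu~\cite{LCW} use $\tilde O(\sqrt N/\gamma^4+\sqrt D/\gamma^8)$ queries to single coordinates. The maximal-loss algorithm of Wang, Zhang and Li~\cite{WZL} gives $\tilde O(\sqrt N/\gamma^{5/3}+\gamma^{-8/3})$. Salmon, Strelchuk and Gur~\cite{SSG} reach error $\alpha$ on a class of VC dimension $d$ with $\tilde O(d/\sqrt\alpha)$ queries, but they return a vote and not a member of the class.

\section{Audited quantum perceptron: learning through faults}

We now describe the algorithm and state its complexity. We then record its statistical guarantee.

\subsection{Algorithm}

The algorithm grows a set $V$ and averages the vectors $w(V)$ over time. The average is correct on an example if, roughly, that example has loss $s$ during at most a fraction $1/s$ of the time. Enforcing this takes about $s$ sweeps through the data. By~\eqref{eq:proj}, only $1/(\gamma s)^2$ updates can be caused by losses of size $s$. We should thus expect scale $s$ to cost
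\[
\sqrt{Ns\cdot\frac1{(\gamma s)^2}}+pNs=\frac{\sqrt N}{\gamma\sqrt s}+pNs .
\]
At $s=\gamma^{-2/3}$ there are as many sweeps as updates, and larger losses can be excluded outright. The first term is largest at the bottom scale and the second at the top scale.

Individual searches will often fail, and making them all reliable would cost a logarithmic factor. Instead, a final \emph{audit} finds the stretches of time spoiled by failures and removes them from the average.

Let $H=\lceil\log_8(64/\gamma^2)\rceil$. For each \emph{level} $j=0,\dots,H$, let $\lambda_j$ be the least power of two that is at least $100(1+\min\{j,H-j\})^2$, and put
\[
s_j=2^j/8,\qquad m_j=8^{H-j},\qquad R_j=\lambda_j2^j,\qquad G_j=m_jR_j,\qquad T=\max_jG_j .
\]
These choices give
\begin{equation}\label{eq:par}
\sum_j\frac1{\lambda_j}\le\frac1{30},\qquad \frac1{(\gamma s_j)^2}\le\frac{G_j}{\lambda_j}.
\end{equation}
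At level $j$, the steps $1,\dots,T$ are cut into $R_j$ equal \emph{periods}, and each period into $m_j$ equal \emph{cells}. At level $H$, periods and cells coincide.

\begin{algo}[One training run]\label{alg:run}
Start with $V=\emptyset$. Write $c_j(i)$ for the number of level-$j$ cells $I$ declared silent so far for which $i\in F_I$. For $t=1,\dots,T$:
\begin{enumerate}
\item For each period $P$ of a level $j<H$ that starts at $t$, let $E_P=\{i\notin V:c_j(i)\ge m_j\}$. Add the output of $\Collect(E_P,\lambda_jm_j,1/\lambda_j)$ to $V$, and then let $W_P=E_P\setminus V$.
\item Store $w_t=w(V)$.
\item For each cell $I$ of a level $j\le H$ that starts at $t$, let $F_I=\{i:\ell_i(w_t)>s_j\}$ and run $\Search(F_I,m_j/2)$. If an index is returned, add it to $V$. Otherwise declare $I$ \emph{silent}. If $j=H$, let $W_I=F_I$.
\end{enumerate}
\end{algo}

The sets $E_P$, $F_I$ and $W_P$ are never listed. They are testable from the stored history.

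A level-$j$ cell starting at $t_0$ is \emph{calm} if it is silent and $\|w_t-w_{t_0}\|\le s_j$ for all its steps $t$. A period $P$ is \emph{clean} if $W_P=\emptyset$. A step is \emph{good} if, at every level, its cell is calm and its period is clean. The algorithm can see which cells are calm. The audit tells it which periods are clean.

\begin{algo}[\textsc{Audited quantum perceptron}]\label{alg:main}\leavevmode
\begin{enumerate}
\item Perform $\lceil\log_2(2/\epsilon)\rceil$ training runs. Let $U$ be the total number of periods in them.
\item Repeat $\lceil8(U+\ln(2/\epsilon))\rceil$ times: run $\Search(W,1/2)$, where $W$ is the union of the sets $W_P$ over all periods not yet flagged. If it returns $i$, flag every period with $i\in W_P$.
\item Treat the unflagged periods as clean. Choose a run with at least $T/2$ good steps and return the average of $w_t$ over those steps. If there is no such run, return $0$.
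\end{enumerate}
\end{algo}

\begin{theorem}\label{th:main}
Let $p\in[0,1]$ and $\epsilon\in(0,1/2]$. On any sample of $N$ points with margin at least $\gamma$, in any dimension and at fault rate $p$, Algorithm~\ref{alg:main} returns with probability at least $1-\epsilon$ a perfect separator of margin at least $\gamma/2$. Its complexity is
\[
O\left(\Big(\frac{\sqrt N}{\gamma}+\frac{pN}{\gamma^{2/3}}\Big)\ln\frac1\epsilon\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $p\le p^*:=\gamma^{-1/3}N^{-1/2}$ the complexity is $O(\frac{\sq>N}{\gamma}\ln\frac1\epsilon)$, which improves on~\eqref{eq:rdk} in spite of the faults. When the bound exceeds $N$, one looks up the whole sample instead.

No quantum circuit in the algorithm makes more than $1/(2p)$ queries. Running it with parameter $p^*$ therefore also shows that the same complexity is reached with circuits of only $O(\gamma^{1/3}\sqrt N)$ queries each.

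\subsection{Generalization}

Suppose that the examples are drawn independently from a distribution with margin at least $\gamma$. By~\cite{BST}, with probability at least $1-\epsilon$, every hyperplane of margin at least $\gamma/2$ on the sample has risk $O((\gamma^{-2}\ln^2N+\ln(1/\epsilon))/N)$. This holds for all such hyperplanes at once, so it does not matter how the faults influence the choice among them.

\begin{corollary}
At every fault rate, with probability at least $1-2\epsilon$, the output of Algorithm~\ref{alg:main} has risk $O((\gamma^{-2}\ln^2N+\ln(1/\epsilon))/N)$.
\end{corollary}

The order $1/(\gamma N)$ stated in Theorem~5 of~\cite{RDK} is not attainable. Every labeling of $\lfloor\gamma^{-2}\rfloor$ orthonormal points has margin at least $\gamma$. For $\gamma\le1/2$ and $N\ge\gamma^{-2}$, the VC lower bound~\cite{EHKV} then forces a worst-case expected risk of $\Omega(1/(\gamma^2N))$.

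\section{The price of quantum noise}

\subsection{Noise--margin trade-off}

Both terms of Theorem~\ref{th:main} are needed, even if noise touches nothing but the index register and the output may have an arbitrarily small margin.

\begin{theorem}\label{th:lower}
There is a constant $\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$, $D\ge N\ge2$ and $p\le\gamma^3$. Suppose that, under dephasing faults of rate $p$, an algorithm finds a perfect separator with probability at least $2/3$ on every sample of $N$ points with margin at least $\gamma$. Then its complexity is
\[
\Omega\left(\min\Big\{N,\ \frac{\sqrt N}{\gamma}+\frac{pN}{\gamma^{2/3}}\Big\}\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The hard sample encodes a path of length about $\gamma^{-2/3}$ among many decoy edges. An edge of the path can be recognized only after its predecessor is found, so each one costs a separate noisy search. For $N\ge\gamma^{-7}$ we have $p^*\le\gamma^3$, and $p^*$ is then, up to a constant, the rate at which the optimal complexity starts to grow.

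\subsection{Voting}

The upper levels of the algorithm are there because one large loss can outweigh many small gains in an average. In a vote, as in the voted perceptron~\cite{FS}, all mistakes weigh the same, and level $0$ is enough.

\begin{theorem}\label{th:vote}
Under the hypotheses of Theorem~\ref{th:main}, a list of hyperplanes whose majority vote is correct on the whole sample can be found with probability at least $1-\epsilon$ and complexity
\[
O\left(\Big(\frac{\sqrt N}{\gamma}+pN\ln\frac2\gamma\Big)\ln\frac1\epsilon\right).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:vote}.
\end{proof}

For $0<p\le\gamma^3$ and $N\ge(p\gamma)^{-2}$, a single hyperplane thus costs $\Omega(\gamma^{-2/3}/\ln(1/\gamma))$ times as much as a vote.

\section{Discussion}

Several ingredients come from earlier work. Keeping a small set of violated constraints goes back to Clarkson~\cite{Cla}. The principle that a scan of length $n$ with $g$ updates should cost $\sqrt{ng}$ quantum queries is due to Lin and Lin~\cite{LinLin}. The exponent $2/3$ is known from maximal-loss minimization with a first-order oracle~\cite{CJJS,WZL}, where it also arises from a chain of constraints, and from matrix-vector complexity~\cite{KOS}. The chain lower bounds for first-order oracles do not apply here, since one of our queries reveals an entire example.

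Our lower bound uses Zhandry's recording method~\cite{Zha}, which was applied to chains in~\cite{CFHL}. Giving less weight to information that has been measured is an idea of Hamoudi, Liu and Sinha~\cite{HLS} and of Rosmanis~\cite{Ros}. The latter's $\Omega(pN)$ bound for one search is the closest earlier result on noise that we know.

Three limitations should be noted. First, we do not prove that the noise term is optimal for $p>\gamma^3$. In that range, Theorem~\ref{th:lower} applied with margin $p^{1/3}\le\gamma_0$ gives only $\Omega(p^{7/9}N)$. We also make no claim of optimality in $\epsilon$.

Second, we count queries and not gates. Testing membership in $E_P$ takes up to $O(\gamma^{-2})$ inner products, and on a physical device those gates contribute to $p$.

Third, classical look-ups are assumed reliable. If they also fail at rate $p\le1/8$, a majority of $r$ repetitions errs with probability at most $(4p)^{r/2}$. No more than $N$ look-ups are needed, so $r=O(1+\ln(N/\epsilon)/\ln(1/p))$ suffices.

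\section{Conclusion}

A separating hyperplane can be learned through arbitrary faults with $O(\sqrt N/\gamma+pN/\gamma^{2/3})$ queries. For $p\le\gamma^3$, this algorithm or a full reading of the sample is optimal up to a constant. We expect the same to hold at all fault rates. Proving it, and reducing the gate count, remain open.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We use two standard facts.
\begin{itemize}
\item[(a)] There are a constant $c_0\ge1$ and a procedure that makes at most $c_0\sqrt g$ ideal queries to a list of $g$ indices and, if the list meets a testable set $E$, finds an element of $E$ with probability at least $1/2$~\cite{BBHT}.
\item[(b)] Suppose that each of $n\ge8(r+\ln(1/\delta))$ trials succeeds with probability at least $1/2$ given the past. By Hoeffding's inequality, fewer than $r$ succeed with probability at most $e^{-n/8}\le\delta e^{-r}$.
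\end{itemize}
Every use of (a) starts on fresh qubits. All estimates below therefore hold conditionally on the past, whatever earlier faults did.

\begin{proof}[Proof of Lemma~\ref{lem:search}]
For $1/2\le r\le N$, an \emph{$r$-trial} draws $b=\lceil N/r\rceil$ independent uniform indices. If $p>1/(2c_0)$, it looks them all up, at cost $b=O(pb)$. Otherwise let $g=\min\{b,\lfloor(2c_0p)^{-2}\rfloor\}$, with $g=b$ if $p=0$. The trial splits the indices into $\lceil b/g\rceil$ lists of length at most $g$, applies (a) to each, and checks each answer by a look-up. In both cases the cost is $O(\sqrt b+pb)$.

If $|E|\ge r$, some list meets $E$ with probability at least $1-1/e$. The search of the first such list is free of faults with probability at least $1-pc_0\sqrt g\ge1/2$. So the trial succeeds with probability at least $(1-1/e)/4>1/7$, and five trials all fail with probability less than $1/2$.

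$\Search$ runs five $(2^l\rho)$-trials for every integer $l\ge0$ with $2^l\rho\le N$. The costs form geometric series. If $|E|<\rho$, the claim is trivial. If $2^l\rho\le|E|<2^{l+1}\rho$, nothing is found with probability at most $2^{-(l+1)}\le\rho/|E|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collect}]
Let $E'$ denote the part of $E$ not yet found. For $r=\kappa,\kappa/2,\dots,1$, stage $r$ calls $\Search(E',r/2)$ a total of $\lceil8(r+\ln(1/\delta))\rceil$ times. It costs $O((\sqrt{Nr}+pN)\ln(1/\delta))$, and these costs sum to the stated bound.

Count a call as successful if it finds an element or if $|E'|<r$. By (b), except with probability $\delta e^{-r}$, stage $r$ finds $r$ new elements or ends with $|E'|<r$. With probability at least $1-\delta$, this holds for all stages. In that case, either the first stage finds $\kappa$ elements, or by induction $|E'|<r$ after each stage $r$ and finally $E'=\emptyset$.
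\end{proof}

\begin{lemma}\label{lem:count}
In any run, for $j<H$ and $i\in[N]$, fewer than $2m_j$ silent level-$j$ cells $I$ lying in clean level-$j$ periods have $i\in F_I$.
\end{lemma}
\begin{proof}
Let $I$ be the last such cell and $P$ its period. Example $i$ has positive loss when $F_I$ is defined, so it was not in $V$ when $W_P$ was defined. Since $W_P=\emptyset$, we had $c_j(i)<m_j$ at the start of $P$. The period $P$ itself has only $m_j$ cells.
\end{proof}

\begin{lemma}\label{lem:avg}
If a run has at least $T/2$ good steps, the average $\bar w$ of $w_t$ over these steps is a perfect separator of margin at least $\gamma/2$.
\end{lemma}
\begin{proof}
Fix an example $i$ and a good step $t$, and let $I_j(t)$ be its level-$j$ cell. This cell is calm and $\ell_i$ is $1$-Lipschitz, so $\ell_i(w_t)>2s_j$ implies $i\in F_{I_j(t)}$. At level $H$ that set is empty, whence $\ell_i(w_t)\le2s_H$. Since $s_{j+1}=2s_j$, it follows that
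\[
\ell_i(w_t)\le2s_0+\sum_{j<H}2s_j\,\mathbf 1\{i\in F_{I_j(t)}\}.
\]
By Lemma~\ref{lem:count}, the $j$th indicator equals one on at most $2m_jT/G_j=2T/R_j$ good steps. This is a fraction at most $4/R_j$ of them. The mean loss is therefore at most
\[
\frac14+\sum_j\frac{8s_j}{R_j}=\frac14+\sum_j\frac1{\lambda_j}<\frac12 .
\]
Thus $\langle\bar w,z_i\rangle\ge1/2$, while $\|\bar w\|\le1/\gamma$.
\end{proof}

\begin{lemma}\label{lem:good}
A run has at least $T/2$ good steps with probability at least $4/5$.
\end{lemma}
\begin{proof}
Consider a level-$j$ cell that starts at $t_0$ and is not calm. Before it ends, $w(V)$ is at some moment farther than $s_j$ from $w_{t_0}$. Indeed, if the cell is not silent, an example with $\ell_i(w_{t_0})>s_j$ enters $V$ and its loss drops to zero. By~\eqref{eq:proj}, $\|w(V)\|^2$ grows by more than $s_j^2$ during the cell. By~\eqref{eq:par}, at most $G_j/\lambda_j$ level-$j$ cells are not calm.

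Next let $j<H$, and let $c_j$ denote the final counts. Lemma~\ref{lem:search} gives
\[
\E\sum_ic_j(i)=\sum_I\E\big[|F_I|\,\mathbf 1\{I\text{ is silent}\}\big]\le G_jm_j .
\]
So in expectation at most $G_j$ indices ever reach the count $m_j$. Each is returned by at most one level-$j$ call to $\Collect$, because it then enters $V$. The expected number of calls returning at least $\lambda_jm_j$ indices is therefore at most $G_j/(\lambda_jm_j)=R_j/\lambda_j$. Any other period is clean unless its call violates the guarantee of Lemma~\ref{lem:collect}, which happens to at most $R_j/\lambda_j$ calls in expectation. Hence the expected fraction of unclean periods is at most $2/\lambda_j$.

At level $H$, a cell with $F_I\ne\emptyset$ is non-silent with conditional probability at least $1/2$. At most $G_H/\lambda_H$ cells are non-silent, so the same bound $2/\lambda_H$ holds.

The expected fraction of steps that are not good is thus at most $3\sum_j1/\lambda_j\le1/10$. Markov's inequality finishes the proof.
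\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:good}, some run has at least $T/2$ good steps, except with probability $\epsilon/2$. The audit never flags a clean period. While an unclean period is unflagged, each search flags a new period with probability at least $1/2$. By (b), the flagged periods are exactly the unclean ones, except with probability $\epsilon/2$. Outside these two events, Lemma~\ref{lem:avg} applies to the output.

Level $j$ of a run makes $G_j$ calls to $\Search$ and at most $R_j$ calls to $\Collect$. Together they cost
\[
O\Big(R_j\ln\lambda_j\,\big(\sqrt{N\lambda_jm_j}+pN\ln(2\lambda_jm_j)\big)\Big)
=O\Big(\lambda_j^2\big(\sqrt N\,8^{H/2}2^{-j/2}+pN\,2^j(1+H-j)\big)\Big).
\]
Use $\lambda_j=O((1+j)^2)$ in the first term and $\lambda_j=O((1+H-j)^2)$ in the second. The sum over $j$ is then
\[
O\big(\sqrt N\,8^{H/2}+pN\,2^H\big)=O\big(\sqrt N/\gamma+pN/\gamma^{2/3}\big).
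\]
There are $O(\ln(1/\epsilon))$ runs. Finally, $\sum_jR_j=O(2^H)$, so the audit makes $O(\gamma^{-2/3}\ln(1/\epsilon))$ searches of cost $O(\sqrt N+pN)$ each. This is within the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We describe samples by their vectors $z_i$, and write $e_0,e_1,\dots$ for the standard basis. The first term of the bound needs no noise.

\begin{lemma}\label{lem:ideal}
Even for $p=0$, the complexity is $\Omega(\min\{N,\sqrt N/\gamma\})$.
\end{lemma}
\begin{proof}
We use Ambainis's bound~\cite[Theorem~6]{Amb}. Suppose that every input is related to at least $m$ inputs of the opposite value, and let $l_{x,i}$ count the neighbors of $x$ that differ from it at $i$. If $l_{x,i}l_{x',i}\le l$ whenever related inputs $x,x'$ differ at $i$, then $\Omega(m/\sqrt l)$ queries are needed.

Take $k=\min\{\lfloor\gamma^{-2}\rfloor-1,\lfloor N/2\rfloor\}$ blocks of $b=\lfloor N/k\rfloor\ge2$ indices. Block $j$ holds one vector $\pm e_j$, and all other examples are $e_0$. The margin is $(k+1)^{-1/2}\ge\gamma$, and a separator reveals the product of the signs. Relate two inputs if one special vector is moved within its block and has its sign reversed. Then $m=k(b-1)$ and $l=b-1$, which gives $\Omega(\sqrt{Nk})$.
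\end{proof}

We may now assume that $pN/\gamma^{2/3}\ge\sqrt N/\gamma$. Then $N\ge p^{-2}\ge\gamma^{-6}$. Put
\[
k=\lfloor(2000\gamma)^{-2/3}\rfloor,\qquad M=\lfloor N/2\rfloor,\qquad n=\lfloor M/(100k)\rfloor,\qquad q=p/2 .
\]
For small enough $\gamma_0$, we have $k\ge2$, $n\ge10^4k^2$ and $p\le k^{-9/2}$.

\begin{definition}[Chain problem]
Each vertex $u\in[n]$ receives an independent uniform pair $(a_u,f_u)\in[M]\times[n]$, read as an edge $u\to f_u$ stored at address $a_u$. The \emph{bucket} $B_i$ is $\{(u,f_u):a_u=i\}$; it is empty for $i>M$. A bucket query adds the indicator vector of $B_i$, modulo $2$, to an answer register. Let $v_0=1$ and $v_{l+1}=f_{v_l}$. An algorithm outputs a set $A\subseteq[n]$ with $|A|\le n/(16k)$. It succeeds if $v_0,\dots,v_k$ are distinct and belong to $A$.
\end{definition}

\begin{lemma}\label{lem:red}
A learner as in Theorem~\ref{th:lower} with complexity $\tau$ yields an algorithm that solves the chain problem with probability at least $0.6$, using $2\tau$ bucket queries under dephasing faults of rate $q$.
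\end{lemma}
\begin{proof}
For $i\le M$, let $z_i=(e_0+e_v-e_u)/2$ if $B_i=\{(u,v)\}$, and let $z_i=e_0$ if $|B_i|\ne1$. Add the $n+2$ fixed examples
\[
\frac{e_1-33k\,e_0}{34k},\qquad \frac12\Big(e_0-\frac1n\sum_{v\in[n]}e_v\Big),\qquad \frac{e_0+e_v}2\quad(v\in[n]),
\]
and fill the remaining places, of which there is at least one, with $e_0$. All norms are at most one. A query to the sample is simulated by two bucket queries. Dephasing of the index commutes with this simulation and occurs with probability $1-(1-q)^2\le p$. The simulator adds the missing amount itself.

To check the margin, let $l(v)$ be the least $l$ with $v_l=v$, or $\infty$ if there is none. Take the vector with coordinates $w_0=2$ and $w_v=\max\{0,100k-l(v)\}$. Then $w_{f_u}\ge w_u-1$ for all $u$, and $\sum_{v\in[n]}w_v\le(100k)^2\le n$. So every inner product $\langle w,z_i\rangle$ is at least $1/2$. Since $\|w\|\le(100k)^{3/2}$, the margin is at least $\gamma$ for every input.

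Now let $w$ be any perfect separator, scaled so that $w_0=1$. The numbers $w_v+1$, $v\in[n]$, are positive and sum to less than $2n$. Hence $A=\{v\in[n]:w_v>32k\}$ has size at most $n/(16k)$. Also $w_1>33k$. If each of $v_0,\dots,v_{k-1}$ is alone in its bucket, then $w_{v_{l+1}}>w_{v_l}-1$ for $l<k$, so $v_0,\dots,v_k\in A$. We output $A$, or $\emptyset$ if an incorrect $w$ gives no admissible set. A shared bucket on the chain has probability at most $kn/M\le0.01$, and a repeated vertex at most $k^2/n\le0.01$.
\end{proof}

\paragraph{Records.}
We keep the input in $n$ quantum registers, each initially in the uniform superposition $\mu$ over $[M]\times[n]$. Queries are controlled by these registers, and measuring them at the end reproduces the random input. On one register, let $\Pi=|\mu\rangle\langle\mu|$ and $K=I-\Pi$. Consider the measurement that has outcome $\bot$ with operator $\Pi$, and outcome $(a,v)$ with operator $K|a,v\rangle\langle a,v|K$. These operators have rank one and sum to $I$. Applying it to all registers would give a random \emph{record} $X=(X_u)_{u\in[n]}$. It is used only in the analysis. Let $|X|$ be the number of entries other than $\bot$.

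The \emph{recorded chain} starts at vertex $1$ and follows the edges of $X$. It stops after $k$ edges, on returning to an earlier vertex, or at a vertex $u$ with $X_u=\bot$. Let $L$ be its number of edges. If $L<k$ and the chain stops at such a blank vertex $u$, we call $u$ the \emph{frontier}.

\begin{lemma}\label{lem:final}
If an algorithm solves the chain problem with probability at least $0.6$, then $\P(L=k)\ge1/4$ in its final state.
\end{lemma}
\begin{proof}
First fix the output $A$ and a unit vector $\phi$ of the input registers. For a sequence $\mathbf v=(v_0=1,\dots,v_k)$ of distinct vertices of $A$, let $\Lambda_{\mathbf v}$ project on the inputs whose chain is $\mathbf v$. These projectors are mutually orthogonal, and the success probability is $\|\sum_{\mathbf v}\Lambda_{\mathbf v}\phi\|^2$. To the right of each $\Lambda_{\mathbf v}$, insert
\[
I=\prod_{l<k}K_{v_l}+\sum_{j<k}\Pi_{v_j}\prod_{l<j}K_{v_l}.
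\]
Summed over $\mathbf v$, the first term gives a vector of squared norm at most $\P(L=k)$.

For term $j$, summing the squared norms over $v_{j+2},\dots,v_k$ lets us drop the constraints on these vertices. Register $v_j$ is in the state $\mu$, so the constraint $f_{v_j}\in A$ contributes a factor at most $|A|/n$. What remains is the probability $\pi_j$ that the recorded chain reaches a frontier after $j$ edges. The squared norm of term $j$ is thus at most $\pi_j/(16k)$. As $\sum_j\pi_j\le1$, these $k$ norms add up to at most $1/4$. Hence
\[
\sqrt{\P(\text{success})}\le\sqrt{\P(L=k)}+1/4 .
\]
By Minkowski's inequality, this remains true after averaging over $A$ and $\phi$. Finally, $\sqrt{0.6}-1/4>1/2$.
\end{proof}

Given weights $\omega(a)\in[1,3]$ on the addresses, let $\Psi(X)$ be the sum of $\omega(a)$ over the edges $(a,v)$ of the recorded chain. Let $\widehat\Psi$ and $\widehat S=\sum_uK_u$ be the operators whose expectations are $\E\Psi(X)$ and $\E|X|$.

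Fix the query index $i$ and a Hadamard basis state of the answer register. A bucket query then acts on the input as $e^{\mathrm i\Theta}$ with $\Theta=\sum_u\Theta_u$. Here $\Theta_u$ is diagonal on register $u$, has norm at most $\pi$, and satisfies $\Theta_u=P_u\Theta_u$, where $P_u$ projects on $a_u=i$.

\begin{lemma}\label{lem:comm}
Suppose that $\omega(a)\ne3$ for at most $r$ addresses. For a unit vector $\phi$ of the input registers, let $Q$ be the expected number of edges of the recorded chain with address $i$, and let $\Gamma=8kr/M+18k^3\,\E|X|/n$. Then
\begin{align}
|\langle\phi,[\widehat\Psi,\Theta]\phi\rangle|&\le\frac{2\pi}{\sqrt M}\Big(\sqrt Q+\frac1{\sqrt M}\Big)\big(5+3\sqrt\Gamma\big),\label{eq:c1}\\
|\langle\phi,[\widehat S,\Theta]\phi\rangle|&\le2\pi\sqrt{\frac nM\,\E|B_i|},\qquad\text{where }\E|B_i|=\sum_u\|P_u\phi\|^2.\label{eq:c2}
\end{align}
\end{lemma}
\begin{proof}
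Since $\|\Pi_uP_u\|\le M^{-1/2}$, we have $|\langle\phi,[K_u,\Theta_u]\phi\rangle|\le2\pi M^{-1/2}\|P_u\phi\|$. Summing over $u$ with the Cauchy--Schwarz inequality gives~\eqref{eq:c2}.

For~\eqref{eq:c1}, fix $u$ and an outcome $X'$ of all the other registers. Let $\psi$ be the unnormalized vector left in register $u$, and write $P=P_u$. On this register, $\widehat\Psi$ reduces to a scalar plus $KJK$, where $J$ is diagonal with entries
\[
J(a,v)=\Psi(X',(a,v))-\Psi(X',\bot).
\]
So $\langle\phi,[\widehat\Psi,\Theta]\phi\rangle$ is the sum of $\langle\psi,[KJK,\Theta_u]\psi\rangle$ over all pairs $(u,X')$. We have $J=0$ unless $u$ is the frontier of $(X',\bot)$. Call such a pair \emph{active}.

For an active pair, $J(a,v)=\omega(a)+h(v)$, where $h(v)\in[0,3k]$ is the weight of the continuation from $v$. This weight is zero unless $v$ has a non-blank entry in $X'$. Put $\nu=(J-3)\mu$ and $\eta=(8r/M+18k^2|X'|/n)^{1/2}$. Then
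\[
\|\nu\|\le\eta,\qquad\|P\mu\|\le M^{-1/2},\qquad\|P\nu\|\le(2+\eta)M^{-1/2}.
\]
Expanding $K=I-\Pi$ gives $KJK=J-Z$, with
\[
Z=(3-\langle\mu,\nu\rangle)\,\Pi+|\mu\rangle\langle\nu|+|\nu\rangle\langle\mu| .
\]
Since $J$ commutes with $\Theta_u$,
\begin{equation}\label{eq:pair}
|\langle\psi,[KJK,\Theta_u]\psi\rangle|\le2\pi\|P\psi\|\,\|PZ\psi\|\le\frac{2\pi}{\sqrt M}\|P\psi\|\big(5|\langle\mu,\psi\rangle|+3\eta\|\psi\|\big).
\end{equation}

For a full record $X$, deleting entry $u$ gives an active pair exactly when $u$ is the frontier or the tail of an edge of the recorded chain. There are at most $k$ such vertices, and at most one of them is blank. Summing over active pairs, we obtain
\[
\sum|\langle\mu,\psi\rangle|^2\le1,\qquad\sum\eta^2\|\psi\|^2\le\Gamma,\qquad\sum\|PK\psi\|^2=Q .
\]
Moreover, $\|P\psi\|\le\|PK\psi\|+M^{-1/2}|\langle\mu,\psi\rangle|$. Summing~\eqref{eq:pair} with the Cauchy--Schwarz inequality now gives~\eqref{eq:c1}.
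\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemma~\ref{lem:ideal}, it remains to show that $\tau=\Omega(kpN)$. We may suppose that $\tau\le kpN$.

\emph{Simulating the noise.} We simulate the algorithm of Lemma~\ref{lem:red} exactly, by means of ideal bucket queries that we name \emph{calls}. The simulator keeps a classical set $\mathcal R$ of addresses, initially empty, and stores their buckets. It handles a query in two stages.
\begin{enumerate}
\item Controlled on the index $i$, it answers from storage if $i\in\mathcal R$ and makes a call otherwise.
\item With probability $q$, it measures $i$. If then $i\notin\mathcal R$, it stores $B_i$ by a second call and adds $i$ to $\mathcal R$.
\end{enumerate}
There are $4\tau$ occasions for a call. Fix the input and an address $i$. A first-stage call on $i$ is followed with probability $q$ by the insertion of $i$ into $\mathcal R$, which can happen only once. So the probabilities of a call on $i$ sum over all occasions to at most $1/q+1\le2/q$.

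\emph{The record stays small.} Let $\beta=\lceil2\ln(1/p)/\ln k\rceil$. The expected number of vertices in buckets of size greater than $\beta$ is at most $n(n/M)^\beta\le np^2$. By the preceding paragraph, the expected size of the called bucket, summed over all occasions, is at most
\[
4\tau\beta+(2/q)np^2=O(\beta kpN).
\]
Initially $|X|=0$, and only calls change its expectation. Run each call continuously as $e^{\mathrm is\Theta}$, $0\le s\le1$, which does not change $\E|B_i|$. Integrating~\eqref{eq:c2} and applying the Cauchy--Schwarz inequality over branches and occasions, we find that at all times
\[
\frac{\E|X|}{n}=O\Big(\frac{kpN\sqrt\beta}{\sqrt{Mn}}\Big)=O\big(k^{3/2}p\sqrt\beta\big).
\]
Write $p=k^{-x}$ with $x\ge9/2$. Then $k^{9/2}p\sqrt\beta\le k^{9/2-x}\sqrt{2x+1}=O(1)$. With $r=2\tau+1$, we also have $kr/M=O(1)$. Hence $\Gamma$, averaged over the branches of the computation, is $O(1)$ at all times.

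\emph{The chain grows slowly.} Between queries, let $\omega$ equal $1$ on $\mathcal R$ and $3$ elsewhere. The algorithm's own operations then leave $\E\Psi$ unchanged. Within a query, in the branch with index $i\notin\mathcal R$, vary $\omega(i)$ as follows.
\begin{itemize}
\item During the first call, lower it linearly from $3$ to $3-q$.
\item Then reset it to $2$ if the index is to be measured, and to $3$ if not. The mean of the new value is $3-q$, the coin is independent of the state, and $\Psi$ is linear in $\omega$. So $\E\Psi$ is unchanged. Measuring $i$ does not change it either.
\item During the second call, lower it linearly from $2$ to $1$.
\end{itemize}
In every call, $\omega(i)$ thus falls at rate at least $q$. The call and the weights are block diagonal in the index, the set $\mathcal R$ and the Hadamard basis of the answer register. In each block where a call is made,~\eqref{eq:c1} gives
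\[
\frac{d}{ds}\E\Psi\le\frac{2\pi}{\sqrt M}\Big(\sqrt Q+\frac1{\sqrt M}\Big)\big(5+3\sqrt\Gamma\big)-qQ\le O\Big(\frac{1+\Gamma}{qM}\Big),
\]
where the last step maximizes over $Q\ge0$.

Initially $\Psi=0$. Averaging over the blocks and summing over the $4\tau$ occasions, we get $\E\Psi=O(\tau/(pN))$ at the end. On the other hand $\Psi\ge L$, so Lemma~\ref{lem:final} gives $\E\Psi\ge k/4$. Therefore $\tau=\Omega(kpN)=\Omega(pN/\gamma^{2/3})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:vote}}\label{app:vote}

\begin{proof}
Run Algorithm~\ref{alg:main} with level $0$ only and $T=G_0$, and return the list of the vectors $w_t$ at the good steps of the chosen run. Lemmas~\ref{lem:count} and~\ref{lem:good} and the analysis of the audit apply unchanged. With probability at least $1-\epsilon$, the list therefore has at least $G_0/2\ge50m_0$ members, and each example has loss greater than $1/8$ under fewer than $2m_0$ of them. All the other members classify it correctly.

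Since $\lambda_0$ is a constant, a run costs $O(\sqrt{Nm_0}+pN(1+H))=O(\sqrt N/\gamma+pN\ln(2/\gamma))$. There are $O(\ln(1/\epsilon))$ runs, and the audit makes $O(\ln(1/\epsilon))$ searches.
\end{proof}

\end{document}
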